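# Index Depth for Confident Case-based Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faltings bounds the accuracy of case-based prediction from below by adding conditional match weights over a probabilistic network. We ask what must be true of a prediction problem when this bound certifies a small error $\varepsilon$. We assume finite-valued variables, a correct network and exact weights.

We show that a decision tree, used as an index into the cases, achieves error at most $16\sqrt\varepsilon$ with depth at most the treedepth of the moral graph. This depth is exactly optimal for every decomposable network. If each node has at most $b$ ancestors, depth $b(b+1)/2+1$ gives error $O_b(\sqrt\varepsilon)$, however large the treedepth is. A family of networks admits such indices of constant depth if and only if the number of ancestors is bounded. The order $\sqrt\varepsilon$ cannot be improved in general. These results are Friedgut–Kalai–Naor theorems for graphical models, with no mixing or positivity assumption.

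## 1 Introduction

We consider the task of predicting a result $X_0$ from attributes $X_1,\dots,X_n$ by retrieving an earlier case and copying its result. Cases and new problems follow the same distribution, and all variables take finitely many values.

For a variable $A$, let $err(A)$ be the probability of a wrong prediction when the case is drawn conditionally on agreeing with the problem in $A$. Faltings ([3]) studies the *average weight* of such a match and the *conditional weight*:

$$W(A)=err(\emptyset)-err(A),\qquad W(A|B)=W(A,B)-W(B).$$

**The confidence of a match.** Let $X_1,\dots,X_n$ be the matched attributes. Suppose that their distribution factorizes over a probabilistic network ([13]), in which node $i$ has parents $pa(i)$. The result is not part of the network and may depend on the attributes in any way. The algorithm of [3] bounds the weight of the whole match from below by adding one conditional weight per node. Equivalently, it bounds the error of the match from above by

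$$\varepsilon=err(\emptyset)-\sum_{i=1}^n W(X_i|X_{pa(i)}),$$

which we call the *certified error*.

It is reported in [3] that the resulting confidence $1-\varepsilon$ is often close to 1 in a synthetic example. We ask what this says about the problem. If the bound is confident about a match in $n$ attributes, how many of them did the case really have to match?

**An example.** An item passes through $n$ stations and is inspected at one station $J$, chosen uniformly. The verdict is a fair coin, and it is the result to be predicted. The attributes are:

- $X_i=$ *not yet* for $i<J$,
- $X_i=$ the verdict for $i=J$,
- $X_i=$ *done* for $i>J$.

They form a Markov chain. Any set $S$ of attributes has weight $|S|/2n$, so $\varepsilon=0$. No small fixed set of attributes predicts well.

However, binary search finds the verdict after reading $\lceil\log_2(n+1)\rceil$ attributes. Fewer readings soon become useless. A procedure with $D$ readings finds the verdict for at most $2^D-1$ values of $J$, so its error is at least

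$$\frac12\left(1-\frac{2^D-1}{n}\right).\tag{1}$$

**Confidence and indices.** The example suggests that attributes should be chosen adaptively. An *index* is a decision tree $T$ that reads one attribute at each inner node. We retrieve a case that reaches the same leaf as the problem, and write $err(T)$ for the error of this match. We prove the following.

- Every network has an index with error at most $16\sqrt\varepsilon$ whose depth is at most the treedepth of the moral graph (Theorem 6). For each decomposable network, one level less does not even guarantee that the error tends to zero with $\varepsilon$ (Theorem 7).
- If each node has at most $b$ ancestors, depth $b(b+1)/2+1$ gives error at most $2^{(b+5)^2}\sqrt\varepsilon$ (Theorem 9). The exponent 2 in the depth is optimal (Theorem 10).
- Constant depth suffices for a family of networks exactly when the number of ancestors is bounded (Theorem 11).

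The constants in the upper bounds do not depend on the number of attributes or on the number of values of any variable. The closest earlier results are the theorem of Friedgut, Kalai and Naor ([6]) and its extensions ([8, 14]). They cover networks without arcs and a binary result.

**Notation.** We represent the result by the unit coordinate vector $Y$ that has a 1 in position $X_0$. We write $|Z|$ for Euclidean length and $\|Z\|^2=E|Z|^2$. Then

$$err(A)=1-\|E[Y|A]\|^2=\|Y-E[Y|A]\|^2,\qquad W(A)=\|E[Y|A]-EY\|^2.$$

A node does not count as its own ancestor. A *sink* is a node without children. A set of nodes is *ancestral* if it contains the ancestors of all its members, and $cl(J)$ is the smallest ancestral set containing $J$.

We use two standard facts. A node is independent of its non-descendants given its parents, and the attributes in two disjoint ancestral sets are independent.

## 2 Independent attributes

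For independent $A$ and $B$, Theorem 4 of [3] gives $W(A)+W(B)\le W(A,B)\le err(\emptyset)$. We need to know that the two ends of this chain can be close only if one of the weights is small. For binary results, inequalities of this kind appear in [8, 14]. The following version does not depend on the number of values of the result.

**Theorem 1.** *If $A$ and $B$ are independent, then*

$$err(\emptyset)-W(A)-W(B)\ \ge\ \tfrac16\,W(A)\,W(B).$$

Proof: First let $f$ be any random variable with values in $\{0,1\}$. Write $f=m+g+h+r$, where $m=Ef$, $g=E[f|A]-m$ and $h=E[f|B]-m$. Put $t=\|g\|\|h\|$. Since $f^2=f$, we have

$$(m+g+h)^2=f-2fr+r^2.$$

Multiply by $gh$ and take expectations. By independence, the left side gives $2t^2$, and $E[fgh]=E[rgh]$. Using $|1-2f|=1$ and $|gh|\le1$, we obtain

$$2t^2=E[(1-2f)rgh]+E[r^2gh]\le t\|r\|+\|r\|^2.$$

This says that $(t-\|r\|)(2t+\|r\|)\le0$. Hence

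$$E[g^2h^2]=t^2\le E[r^2].\tag{2}$$

Now decompose the vector $Y=m+g+h+r$ in the same way. The four parts are orthogonal, so $\|r\|^2=err(\emptyset)-W(A)-W(B)$. The coordinates of each of $g,h,r$ sum to zero.

Let $\chi$ be an independent random vector whose coordinates are independent bits of mean $\theta$, where $\theta(1-\theta)=1/6$. The coordinates of $\xi=\chi-E\chi$ have second moment $1/6$ and fourth moment $3/36$. Therefore

$$E_\xi\langle\xi,r\rangle^2=\frac{|r|^2}{6},\qquad E_\xi\big[\langle\xi,g\rangle^2\langle\xi,h\rangle^2\big]=\frac{|g|^2|h|^2+2\langle g,h\rangle^2}{36}.$$

For each value of $\chi$, apply (2) to $f=\langle\chi,Y\rangle$, whose non-constant parts are $\langle\xi,g\rangle$, $\langle\xi,h\rangle$ and $\langle\xi,r\rangle$. Averaging over $\chi$ gives $\|g\|^2\|h\|^2\le6\|r\|^2$. QED

We will apply this to approximations of $Y$ that need not be conditional expectations.

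**Lemma 2.** *Let $A$ and $B$ be independent random vectors of mean zero, let $m$ be constant, and suppose that $\|Y-m-A-B\|\le s$. Then*

$$\|A\|\|B\|\le\phi(s):=\sqrt7\,s+s^2/2.$$

Proof: Write $Y=EY+g+h+r$ as above. Put $\alpha=\|g-A\|$ and $\beta=\|h-B\|$. The vectors $r$, $g-A$, $h-B$ and $EY-m$ are orthogonal, so $\|r\|^2+\alpha^2+\beta^2\le s^2$. By Theorem 1,

$$\|A\|\|B\|\le(\|g\|+\alpha)(\|h\|+\beta)\le\sqrt6\,\|r\|+\|h\|\alpha+\|g\|\beta+\alpha\beta.$$

Since $\|g\|^2+\|h\|^2\le1$, the Cauchy–Schwarz inequality bounds the first three terms by $\sqrt7s$. The last is at most $s^2/2$. QED

**The square root is necessary.** As in [14], the obstruction comes from rare events. Let the attributes be independent bits of mean $\lambda/n$, and let the result be their disjunction. Put $q=e^{-\lambda}$.

Each attribute has weight $2(\lambda/n)(1-\lambda/n)^{2n-1}$. So as $n\to\infty$,

$$\varepsilon\to2q(1-q)-2\lambda q^2=\lambda^2+O(\lambda^3).$$

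An index of any fixed depth sees only zeros with probability tending to 1. Its error therefore tends to $2q(1-q)=2\lambda+O(\lambda^2)$. Thus no error bound of order smaller than $\sqrt\varepsilon$ is possible in Theorems 6 and 9.

## 3 Dependent attributes

We first express the certified error as a distance.

**Definition 3.** An *expansion* over a network is a random vector $F=m+\sum_i d_i$. Here $m$ is constant, and each $d_i$ is a function of $X_i$ and $X_{pa(i)}$ with $E[d_i|X_{pa(i)}]=0$.

Each $d_i$ also has mean zero given all non-descendants of $i$. Hence the terms are orthogonal, and for every ancestral set $H$,

$$E[F|X_H]=m+\sum_{i\in H}d_i.\tag{3}$$

**Lemma 4.** *There is an expansion $F$ with $\|Y-F\|^2=\varepsilon$.*

Proof: Take $m=EY$ and $d_i=E[Y|X_i,X_{pa(i)}]-E[Y|X_{pa(i)}]$. A difference of nested orthogonal projections is an orthogonal projection. So

$$E\langle Y-m,d_i\rangle=\|d_i\|^2=W(X_i|X_{pa(i)}).$$

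By orthogonality, $\|Y-F\|^2=\|Y-m\|^2-\sum_i\|d_i\|^2=\varepsilon$. QED

In particular $err(X_1,\dots,X_n)\le\varepsilon\le1$, which recovers the bound of [3].

**Treedepth.** The *moral graph* of a network is obtained by joining any two parents of a common child and dropping directions. A network is *decomposable* if the parents of each node are already pairwise adjacent.

**Definition 5** (see [12])**.** The *treedepth* $td(G)$ of the graph with no nodes is 0. For a disconnected graph it is the maximum over the components. For a connected graph it is $1+\min_v td(G-v)$.

A forest on $n$ nodes has treedepth at most $1+\log_2n$.

**Theorem 6.** *Let the distribution of the attributes be a product of non-negative functions on cliques of an undirected graph $G$. Let $F$ be a sum of vector-valued functions on cliques of $G$. Then some index $T$ of depth at most $td(G)$ satisfies*

$$err(T)\le16\,\|Y-F\|.$$

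*In particular, if $G$ is the moral graph of the network, some index of depth at most $td(G)$ has error at most $16\sqrt\varepsilon$.*

Proof: The second statement follows from the first and Lemma 4, since a node and its parents form a clique of the moral graph.

Suppose that we have read the attributes in a set $Q$, and condition on their values. A clique meets at most one component of $G-Q$. So the components are independent, and

$$F=m+\sum_K Z_K.$$

Here $K$ ranges over the components, $m$ is constant, and $Z_K$ is a function of $X_K$ with conditional mean zero. Let $u_K$ be the conditional mean of $|Z_K|^2$.

The index maintains a region $R$, initially the set of all nodes. While $R$ is not empty, it takes the following steps:

1. Among the components of $G-Q$ contained in $R$, choose one, $K^*$, with the largest $u_K$. *Discard* the others.
2. Read an attribute $v\in K^*$ with $td(K^*-v)=td(K^*)-1$.
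3. Set $R\leftarrow K^*-v$.

The treedepth of $R$ falls in every round, so the depth is at most $td(G)$. A discarded component remains a component, and later readings are independent of it. Its $Z_K$ and $u_K$ therefore never change again.

We must show that the losses of the rounds do not accumulate. Let $M_t$ be the conditional mean of $|Y-F|^2$ given the first $t$ readings, held constant once a leaf is reached. Put $s=\max_t\sqrt{M_t}$ and $\sigma=\|Y-F\|$. The sequence $M_t$ is a non-negative martingale. Doob's maximal inequality gives $pr(s\ge z)\le\sigma^2/z^2$, and so

$$Es\le\int_0^\infty\min(1,\sigma^2/z^2)\,dz=2\sigma.\tag{4}$$

Now fix a leaf, which also fixes $s$. Let $K$ be discarded on the way to this leaf. At the moment of discarding, apply Lemma 2 to the conditional distribution, with $A=Z_K$ and with $B$ the sum over all other components. Since $\|B\|^2\ge u_{K^*}\ge u_K$, we get

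$$u_K\le\phi(s).$$

At the leaf, all components have been discarded. Following [14], split them into two groups, with totals $U_1$ and $U_2$ of the $u_K$. Adding each component in turn to the lighter group ensures that $|U_1-U_2|\le\phi(s)$. Lemma 2, now applied at the leaf, gives $U_1U_2\le\phi(s)^2$. Hence $U=U_1+U_2$ satisfies

$$U^2=(U_1-U_2)^2+4U_1U_2\le5\phi(s)^2.$$

The error at the leaf is at most the conditional mean of $|Y-m|^2$. By the triangle inequality, this is at most $(\sqrt U+s)^2$.

If $s\le1/8$, then $U\le6.06s$, and the error is at most $(\sqrt{6.06}+\sqrt{1/8})^2s\le8s$. If $s>1/8$, the error is at most $1<8s$. Averaging over the leaves and using (4) gives $err(T)\le16\sigma$. QED

**No level can be saved.** To show that treedepth is the exact answer, we hide the result at a single faulty node of a system of parity constraints. These constraints are due to Tseitin ([15]). Their connection with search games on graphs is known from proof complexity ([7]).

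**Theorem 7.** *Fix a decomposable network with $n\ge1$ nodes and moral graph $G$. There are distributions for this network, with a binary result and arbitrarily small $\varepsilon$, for which every index of depth less than $td(G)$ has error at least $1/(3n)$.*

Proof: We may assume that $G$ is connected. Otherwise, use a component of largest treedepth and make all other attributes constant.

Fix a node $\rho$. Given a bit $z_e$ on every edge, call a node $v$ *faulty* if

$$\sum_{e\ni v}z_e\not\equiv 1[v=\rho]\pmod 2.$$

The number of faults is always odd. Draw $z$ with probability proportional to $\lambda^{\#\text{faults}}$, where $\lambda>0$. Give each faulty node an independent fair sign $c_v=\pm1$, and put $c_v=0$ at the other nodes. The attribute $X_v$ consists of $c_v$ and the bits on the edges at $v$. The result is the sign of $\sum_vc_v$.

The distribution of the attributes is a product of node factors and edge factors. An edge factor requires its two ends to report the same bit.

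The distribution also factorizes over the network. Indeed, the factors that contain a sink involve only that sink and its parents. Normalizing their product gives the conditional table of the sink, and leaves a factor on the clique formed by its parents. We can then remove the sink and repeat.

Now consider the limit $\lambda\to0$. The labelling $z=0$ has the single fault $\rho$. Flipping the bits along a path moves a single fault from one end of the path to the other. So in the limit there is exactly one fault, and its position is uniform. A set $S$ of attributes then has weight $|S|/2n$, and $\varepsilon=0$.

Suppose that in this limit an index has read a set $Q$ without meeting the fault. Summing the parity conditions over a component of $G-Q$ leaves only edges that have been read. So the readings determine the component $K$ that contains the fault. Flipping paths inside $K$ does not change the readings, so the fault is uniform in $K$.

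We claim that if fewer than $td(K)$ readings remain, the fault stays unread with probability at least $1/|K|$. We use induction on the number of remaining readings.

- If the index stops, the claim is clear.
- A reading outside $K$ leaves $K$ unchanged.
- If it reads $v\in K$, then $td(K)\ge2$, and $K-v$ has a component $K'$ with $td(K')\ge td(K)-1$. The fault lies in $K'$ with probability $|K'|/|K|$. It then stays unread with probability at least $1/|K'|$.

This proves the claim. At a leaf where the fault is unread, the result is a fair coin. So in the limit, every index of depth less than $td(G)$ has error at least $1/(2n)$.

There are finitely many such indices, and errors and weights are continuous functions of the joint distribution. The theorem follows by taking $\lambda$ small. QED

The same construction works on an arbitrary graph $G$, with $F=(\frac12,\frac12)+\frac12\sum_vc_v\,(1,-1)$, for which $\|Y-F\|\to0$. So the depth in the first statement of Theorem 6 is optimal for every graph.

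## 4 Networks with few ancestors

For networks that are not decomposable, the moral graph can be misleading. Consider $k$ independent causes, with one observed effect for each pair of causes. The moral graph has treedepth at least $k$. Nevertheless, we will see that depth 4 suffices for every $k$.

The idea is that two important sinks must have a common ancestor. Reading the ancestors of one of them therefore makes progress on all the others. This follows the classical conversion of a partition into subcubes into a decision tree of quadratic depth (see [11]).

The difficulty is to keep the error of order $\sqrt\varepsilon$, since a square root lost in each round would compound. We therefore track two quantities. Let $\Delta$ be the simplex of probability vectors. For an expansion $F$ and a set $J$ of nodes, put

$$\delta=\|Y-F\|^2,\qquad\eta=E\,[dist(F,\Delta)^2],\qquad u(J)=\sum_{i\in J}\|d_i\|^2.$$

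Only $\eta$ will appear under a square root, and it will not grow from round to round.

**Lemma 8.** *If $J$ and $K$ are sets of sinks with $cl(J)\cap cl(K)=\emptyset$, then*

$$\min(u(J),u(K))\le32\,\delta+15\sqrt\eta.$$

Proof: Let $(X,Y)$ and $(X',Y')$ agree in the attributes outside $J$, and be conditionally independent copies given these attributes. Let $A$ and $A'$ be the values of $\sum_{i\in cl(J)}d_i$ at $X$ and $X'$. Put $a=A-A'$.

Since $J$ consists of sinks, only the terms with $i\in J$ differ between the two copies. So $a=F(X)-F(X')$ and, by (3), $\|a\|^2=2u(J)$. The vector $w=(Y-Y')-a$ is the difference of two conditionally independent copies of $Y-F$. Hence $\|w\|^2\le2\delta$.

We claim that, pointwise,

$$|a|^2\le3\cdot1[\,|a|\ge1.2\,]+32|w|^2.$$

If $Y=Y'$, then $|a|=|w|$. Otherwise $|Y-Y'|=\sqrt2$, and there are two cases.

- If $|a|<1.2$, then $32|w|^2\ge32(\sqrt2-1.2)^2>1.44$.
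- If $|a|\ge1.2$, then $|a|^2\le(\sqrt2+|w|)^2\le3+3|w|^2$.

This proves the claim. With $\pi_J=pr(|a|\ge1.2)$, taking expectations gives

$$u(J)\le1.5\,\pi_J+32\,\delta.\tag{5}$$

Define $(B,B')$ and $\pi_K$ in the same way from $K$. Take the pairs $(A,A')$ and $(B,B')$ independent, and consider the parallelogram with corners

$$m+A+B,\quad m+A'+B,\quad m+A'+B',\quad m+A+B'.$$

The attributes in $cl(J)$ are independent of those in $cl(K)$. So by (3), each corner has the distribution of $E[F|X_{cl(J)\cup cl(K)}]$. Squared distance to $\Delta$ is convex. By Jensen's inequality, the squared distances of the four corners to $\Delta$ have expected sum at most $4\eta$.

With probability $\pi_J\pi_K$, both sides have length at least $1.2$. The parallelogram law then gives a diagonal of length at least $1.2\sqrt2$. But $\Delta$ has diameter at most $\sqrt2$. So the distances from the two ends of this diagonal to $\Delta$ sum to at least $0.2\sqrt2$, and their squares sum to at least $0.04$.

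Thus $\pi_J\pi_K\le100\eta$, and one of the two probabilities is at most $10\sqrt\eta$. Inequality (5), for $J$ or for $K$, completes the proof. QED

**Theorem 9.** *If every node of the network has at most $b$ ancestors, then some index $T$ of depth at most $b(b+1)/2+1$ satisfies*

$$err(T)\le2^{(b+5)^2}\sqrt\varepsilon.$$

Proof: Put $D_{-1}=0$ and $C_{-1}=1$. For $k\ge0$, put

$$D_k=D_{k-1}+\max(k,1),\qquad C_k=2^{2k+9}C_{k-1}.$$

We prove the following by induction on $k$. If every node has at most $k$ ancestors and $F$ is any expansion, then some index of depth at most $D_k$ has error at most $C_k(\delta+\sqrt\eta)$.

For $k=-1$ there are no nodes. Then $F$ is constant and $err(\emptyset)\le\delta$.

Let $k\ge0$, and let $L$ be the set of nodes with exactly $k$ ancestors. These nodes are sinks. If $L$ is empty, the induction hypothesis applies directly. Otherwise, put

$$L_i=\{j\in L: cl(\{i\})\cap cl(\{j\})=\emptyset\}\quad(i\in L),\qquad\tau=32\delta+15\sqrt\eta.$$

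Colour all nodes red or blue, independently and uniformly. Let $J$ consist of those $i\in L$ for which $cl(\{i\})$ is entirely red, and $K$ of those for which it is entirely blue. Lemma 8 gives $u(J)u(K)\le\tau\,u(L)$ for every colouring. Averaging over the colourings gives

$$4^{-(k+1)}\sum_{i\in L}\|d_i\|^2\,u(L_i)\le\tau\,u(L).$$

So some $i\in L$ has $u(L_i)\le4^{k+1}\tau$. This also holds trivially when $u(L)=0$.

Delete the sinks in $L_i$ from the network, and delete their terms from $F$. Call the new expansion $F'$, with parameters $\delta'$ and $\eta'$. By (3), $F'$ is a conditional expectation of $F$, so $\eta'\le\eta$. Also $\delta'\le2\delta+2u(L_i)$. Hence

$$\delta'+\sqrt{\eta'}\le2^{2k+9}(\delta+\sqrt\eta).\tag{6}$$

The index now reads an ancestral set $Q$.

- If $k\ge1$, let $Q$ be the set of $k$ ancestors of $i$. Every remaining node of $L$ has an ancestor in $Q$.
- If $k=0$, let $Q=\{i\}$. This is the only remaining node.

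Given $X_Q=x$, the remaining attributes outside $Q$ factorize over the network with $Q$ removed, with $x$ substituted in their tables. The vector $F'$ is an expansion over this network, and every node has at most $k-1$ ancestors in it.

Let $\delta_x$ and $\eta_x$ be the parameters of $F'$ under this conditioning. Their averages over $x$ are $\delta'$ and $\eta'$. For each $x$, continue with the index given by the induction hypothesis. By concavity of the square root and (6), the total error is at most

$$C_{k-1}\,E_x[\delta_x+\sqrt{\eta_x}]\le C_{k-1}(\delta'+\sqrt{\eta'})\le C_k(\delta+\sqrt\eta).$$

This completes the induction.

Finally, $D_b=b(b+1)/2+1$ and $C_b=2^{(b+1)(b+9)}$. The expansion of Lemma 4 has $\eta\le\delta=\varepsilon\le1$. So the error is at most $2C_b\sqrt\varepsilon\le2^{(b+5)^2}\sqrt\varepsilon$. QED

**Nearly quadratic depth is needed.** We use a result of Kothari ([11], Theorem 2). For arbitrarily large $b$, there is a Boolean function $f$ with the following two properties:

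- its domain has a partition into subcubes, each fixing at most $b$ bits, on each of which $f$ is constant;
- every decision tree for $f$ has depth at least $b^{2-o(1)}$.

**Theorem 10.** *For arbitrarily large $b$, there is a network with at most $b$ ancestors per node and a distribution with $\varepsilon=0$ for which every index of error zero has depth at least $b^{2-o(1)}$.*

Proof: Let the roots be independent fair bits, forming an input $x$ of $f$. For each subcube $C$ of the partition, add a sink whose parents are the bits that $C$ fixes. This sink is a fair sign if $x\in C$, and 0 otherwise. The result is the value of the unique non-zero sink. The sink for $C$ has conditional weight $pr(x\in C)/2$, so $\varepsilon=0$.

An index of error zero must always read the non-zero sink. Suppose that it has depth $D$. Given $x$, run it while answering 0 for every sink. Up to the reading of the non-zero sink, this is the true run. We thus obtain a list of $r$ subcubes, one of which contains $x$, after reading at most $D-r$ bits.

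Any two disjoint subcubes fix some bit to opposite values, and reading that bit eliminates one of them. So $r-1$ further readings identify the subcube containing $x$. Hence $f$ has a decision tree of depth at most $D$. QED

**Families with indices of constant depth.** We can now determine for which networks a confident match always reduces to a match in a bounded number of adaptively chosen attributes.

**Theorem 11.** *For a family of networks, the following are equivalent:*

1. *The number of ancestors of a node is bounded over the family.*
2. *There are $D$ and $C$ such that every distribution for a network in the family has an index of depth at most $D$ and error at most $C\sqrt\varepsilon$.*
3. *There are $D$ and $\gamma<1/2$ such that every such distribution with a binary result and $\varepsilon=0$ has an index of depth at most $D$ and error at most $\gamma$.*

Proof: Theorem 9 shows that 1 implies 2, and 2 clearly implies 3. Suppose that 1 fails. Then either the number of parents or the length of directed paths is unbounded.

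In the first case, take a node with at least $D$ parents. Let this node and its parents be independent fair bits, let all other attributes be constant, and let the result be the parity of these bits. The node has conditional weight $1/2$, so $\varepsilon=0$. Every index of depth at most $D$ has error $1/2$.

In the second case, place the example of the introduction on a long directed path, and make all other attributes constant. The weights in that example are additive, so $\varepsilon=0$ whatever further arcs the network has. By (1), every index of depth at most $D$ has error above $\gamma$ once the path is long enough.

In both cases, 3 fails. QED

## 5 Discussion

Friedgut, Kalai and Naor ([6]) showed that a nearly linear Boolean function of independent fair bits is close to a function of one bit. Jendrej, Oleszkiewicz and Wojtaszczyk ([8]) and Rubinstein and Safra ([14]) extended this to general independent variables. Higher degrees have been studied for independent bits ([9, 2]).

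For dependent variables, the theorems of this type that we know concern highly structured domains, such as the slice ([4]) and the Grassmann scheme ([5]). The influence inequalities of Koehler, Lifshitz, Minzer and Mossel ([10]) apply to Markov random fields. They assume bounded degree, bounded marginals and a log-Sobolev inequality.

Theorems 6 and 9 need only the factorization of the distribution. At this level of generality, the example in the introduction shows that a decision tree must take the place of a few fixed variables. The bound of [3] supplies the hypothesis in a natural form, through Lemma 4. Match weights are also unnormalized closed Sobol' indices of $Y$, so the results can be read as statements about sensitivity analysis in graphical models (compare [1]).

For case-based reasoning, a high confidence means that exact matches in all attributes are unnecessary whenever the network has small treedepth or few ancestors per node. Suppose that an index has $\ell$ leaves and that we have $N$ independent cases. Since $p(1-p)^N\le1/(eN)$, a new problem reaches an empty leaf with probability at most $\ell/(eN)$. For instance, if each attribute has at most one parent and at most $q$ values, Theorem 6 gives an index with error at most

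$$16\sqrt\varepsilon+\frac{q\,n^{\log_2q}}{eN}.$$

The number of possible attribute combinations, in contrast, can be as large as $q^n$.

A low confidence is attributed in [3] to a sparse case base or to unsuitable attributes. Our results quantify a third cause. If every index of depth at most $td(G)$ has error at least $\gamma$, then the confidence cannot exceed $1-\gamma^2/256$. This holds even when the weights are exact and the attributes determine the result.

Our indices are built from the true distribution, and we have not analyzed how to learn them from cases. We also do not know the best dependence on $b$ of the constant in Theorem 9, or the exact depth required by an individual network that is not decomposable.
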